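# Universality of local minimization in the hard-spheres problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the stationary points of the hard-spheres problem, a standard test for Inexact Restoration methods. From any integer polynomial $g$ with $g(0)=0$ we construct, in polynomial time, a rational KKT point that is a local minimizer if and only if the origin is a local minimizer of $g$. When the dimension is part of the input, recognizing local minimizers is therefore $\forall\mathbb R$-complete. It remains co-NP-hard when both the radius and the improvement are inverse polynomials. We also construct local minimizers near which the non-monotone Inexact Restoration Method, with sufficient descent directions and a constant penalty parameter, converges arbitrarily slowly from suitable starting points, for every non-monotone parameter.

**Keywords.** Hard-spheres problem · Inexact Restoration Method · Local minimizers · Computational complexity

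**AMS Classification.** 90C30 · 90C60 · 52C17

## 1 Introduction

We consider the hard-spheres problem for $n$ points in $\mathbb R^m$,

$$\text{Minimize } z,\quad\text{subject to } \langle w_i,w_j\rangle\le z\ \ (i\neq j)\ \text{ and }\ \|w_i\|^2=1. \tag{1}$$

A *configuration* is a list $w=(w_1,\dots,w_n)$ of unit vectors. Solving (1), locally or globally, amounts to minimizing

$$Z(w)=\max_{i\ne j}\langle w_i,w_j\rangle$$

over configurations.

Martínez and Pilotta [16] used (1) to test the Inexact Restoration Method (IRM) when they introduced it. Francisco, Gonçalves, Bazán and Paredes [11] combined the IRM of Fischer and Friedlander [10] with the non-monotone line search of Zhang and Hager [21], and took (1) as their first test problem. Their theory gives cluster points that satisfy the approximate gradient projection condition. For (1) these are KKT points, because the Mangasarian–Fromovitz condition always holds. One motivation in [11] is faster local convergence, but the local theory of the IRM [5] needs further assumptions.

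This leaves two questions. Can one tell whether the computed point is a local minimizer? If it is, does the geometry of (1) guarantee a rate of convergence?

Local minimality is hard to test in general nonlinear programming [18], and the proofs encode a combinatorial problem in the coefficients. Problem (1) has no coefficients. All its constraints are alike, and its only data are $n$ and $m$.

The closest earlier work concerns *jamming*, that is, whether a configuration is isolated up to rotations among those with no larger value of $Z$. Linear programming decides the analogous question for periodic Euclidean packings [9]. Cohn, Jiao, Kumar and Torquato [7] developed the spherical theory and noted that they knew no efficient test. The infinitesimal motions of jammed spherical codes are studied further in [22]. For planar linkages, universality and the hardness of rigidity are established in [14, 19, 1].

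Local minimality is a different matter. If some of the points form a jammed configuration with the same value of $Z$, then the whole configuration is a local minimizer, however the other points may move. A mechanism mounted on a rigid frame therefore has no effect on it. To lower $Z$, all the closest pairs must separate at once. We are not aware of an earlier hardness result for local minimality in (1).

In this work we show that (1) reproduces the local minimization of any integer polynomial, with explicit estimates in both directions (Theorem 2). The idea is to build the frame from bodies that are rigid while one angle is held, and that fall apart when it changes. Each body holds this angle for several others, so a single angle controls the whole configuration. Three consequences follow.

- Recognizing local minimizers is $\forall\mathbb R$-complete, and is still hard with an inverse polynomial gap.
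- KKT points may be critical to an order exponential in $n^{1/4}$ without being local minimizers.
- Under the assumptions of Section 4.3, the method of [11] has no uniform local rate on (1).

The instances are specially constructed and their dimension grows. We make no claim about a fixed dimension or about typical instances.

We now fix some notation. A *program* for a polynomial $g:\mathbb R^\nu\to\mathbb R$ is a list that starts with the variables and ends with $g$, in which each later entry is the sum, difference or product of two earlier ones. Every integer polynomial with $g(0)=0$ has a program. If the program has length $\ell$ and depth $\delta$, we put

$$L=\ell\,2^{\delta+1}.$$

The symbol $O(\cdot)$ hides absolute constants. We write $A\lesssim A'$ if $A\le L^cA'$ for an absolute constant $c$. The word *near* means within distance $L^{-c}$, for a sufficiently large absolute $c$. Norms are Euclidean and $t_\pm=\max\{\pm t,0\}$. Two unit vectors are *in contact* if their inner product is $1/2$.

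The rest of the paper has four sections. Section 2 describes the construction and Section 3 analyzes it. Section 4 derives the consequences, and Section 5 contains final remarks.

## 2 Description of the construction

We begin with the bodies. Let $m\ge8$ be even, let $a_1,b_1,\dots,a_{m/2},b_{m/2}$ be an orthonormal basis of $\mathbb R^m$, and put

$$f_{2i-1}=\tfrac12(b_i+a_i),\qquad f_{2i}=\tfrac12(b_i-a_i).$$

The $f_i$ are orthogonal and $\|f_i\|^2=1/2$. The unit vectors $\pm f_i\pm f_j$, $i\ne j$, form the root system $D_m$. In the original basis they are

$$\pm a_i,\qquad \pm b_i,\qquad \tfrac12(\pm a_i\pm b_i\pm a_j\pm b_j). \tag{2}$$

Two of them are in contact exactly when they share a signed summand $\pm f_i$ and their other summands have different indices. The *body* of the basis is

$$B=D_m\setminus\{\pm(f_1+f_2),\ \pm(f_1+f_3),\ \pm(f_2+f_3)\}.$$

Its *key* is the pair $(a_1,a_2)$. Its *hexagon* consists of the six points $f_i-f_j$ with $i,j\le3$. To *open* the body by $\tau$ is to replace these six points by

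$$h_{ij}(\tau)=\cos\tau\,(f_i-f_j)+\sqrt2\,\operatorname{sgn}(i,j,l)\sin\tau\, f_l, \tag{3}$$

where $(i,j,l)$ is a permutation of $(1,2,3)$. This motion is akin to the unjamming of the cuboctahedron in [7, Proposition 3.5]. It turns each contact inside the hexagon into the inner product $\frac12\cos^2\tau$, and each other contact of a hexagon point into $\frac12\cos\tau$. Moreover, $h_{21}=-h_{12}$, $h_{12}(0)=a_1$ and

$$\langle h_{12}(\tau),a_2\rangle=\sin\tau/\sqrt2. \tag{4}$$

The next lemma turns a program into orthogonality relations. It is the classical construction of von Staudt, used for instance by Mnëv [17], together with an error estimate.

**Lemma 1.** *From a program for $g$ one can build in polynomial time a graph with vertex set $V$, where $\ell\le|V|=O(\ell)$, two nonadjacent vertices $v',v''$, and polynomial maps $p_v:\mathbb R^{\nu+1}\to\mathbb R^3$ with $0\ne p_v(0)\in\{0,\pm1\}^3$, such that:*

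*(i) The vectors $p_v(\zeta,\sigma)$ at the ends of an edge are orthogonal, except for one edge, where their inner product is $g(\zeta)+\sigma^2$. Also, $\langle p_{v'},p_{v''}\rangle=g(\zeta)$. Near the origin, $|g(\zeta)|\lesssim\|\zeta\|$ and $\|p_v(\zeta,\sigma)-p_v(0)\|\lesssim\|(\zeta,\sigma)\|$.*

*(ii) There is a map $(\tilde p_v)\mapsto(\zeta,\sigma)$, defined near $(p_v(0))$ and with Lipschitz constant $\lesssim1$, which returns $(\zeta,\sigma)$ when each $\tilde p_v$ is a multiple of $p_v(\zeta,\sigma)$. If $|\langle\tilde p_u,\tilde p_v\rangle|\le\Delta$ on all edges, then its value satisfies*

$$|g(\zeta)+\sigma^2|\lesssim\Delta,\qquad |\langle\tilde p_{v'},\tilde p_{v''}\rangle|\lesssim|g(\zeta)|+\Delta.$$

*Proof:* Extend the program so that it computes $g+\sigma^2$, and eliminate sums by $t+t'=t-((t-t)-t')$.

The vertices are points and lines of the projective plane, with $(X,Y)$ represented by $(X,Y,1)$. Start with the four points $(0,0,1)$, $(1,0,0)$, $(0,1,0)$ and $(1,1,1)$. Their joins include both axes, the line at infinity, the line $Y=1$ and the diagonal. A number $t$ is represented by the point $(t,0)$. Each variable gets a vertex adjacent to the $X$-axis. Every further vertex is the join or meet of two earlier ones and is adjacent to both.

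From $(t,0)$ we obtain the line $X=t$ and the points $(t,1)$ and $(t,t)$. From $(t',1)$ we obtain the line $X=t'Y$ and its point at infinity. The parallel to this line through $(t,1)$ meets the $X$-axis at $(t-t',0)$. The horizontal line through $(t,t)$ meets $X=t'Y$ at $(tt',t)$, and the vertical line through that point gives $(tt',0)$.

Normalize the lines as $(1,\cdot,\cdot)$, $(0,1,\cdot)$ or $(0,0,1)$, and the constructed points at infinity as $(t',1,0)$. When $t=t'=0$, all entries are $0$ or $\pm1$, and the two parents of each vertex are linearly independent.

Finally, add an edge between the $Y$-axis $(1,0,0)$ and the point that represents $g+\sigma^2$. Let $v'$ be the point that represents $g$, and let $v''$ be the $Y$-axis. Near the origin, each operation at most doubles the largest absolute value computed so far. This proves (i).

For (ii), let $P$ be the matrix close to $I$, with determinant one, that maps the four initial vectors $\tilde p_v$ to multiples of their original values. It depends smoothly on them. Apply $P$ to all points and $P^{-T}$ to all lines, which preserves the inner products in question. Read $\zeta$ and $\sigma$ as the ratios of the first to the third coordinate at the vertices of the variables.

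Compare now the direction of each transformed vector with that of $p_v(\zeta,\sigma)$. The error is $O(\Delta)$ at the $X$-axis, and hence at the variables. At any other vertex it is at most an absolute constant times the sum of $\Delta$ and the errors of the parents, since the parents are uniformly independent. Chains of parents have length $O(\delta+1)$, so all errors are $\lesssim\Delta$. Both estimates now follow from (i). □

Algorithm 1 assembles the configuration. We identify $\mathbb R^3$ with the span of the coordinate vectors $e_1,e_2,e_3$, and $C_0$ denotes a large absolute constant.

---

**Algorithm 1 - Construction of $w^*$**

**Step 1. Skeleton:** Build the graph of Lemma 1. Let $m$ be the least power of $4$ with $m\ge C_0|V|$. Choose disjoint sets $S_v\subset\{4,\dots,m/2\}$ with $|S_v|=1024-\|p_v(0)\|^2$. Let $x_v(\zeta,\sigma)$ be the unit vector along $p_v(\zeta,\sigma)+\sum_{i\in S_v}e_i$, and write $x_v=x_v(0,0)$.

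The *skeleton* consists of the $x_v$ and the $e_i$ with $i\ge4$. Its *bars* are the pairs $(e_i,e_j)$ with $i<j$, the pairs $(x_v,e_i)$ with $i\notin S_v$, and the pairs $(x_u,x_v)$ for the edges $uv$. The *trigger* is $(x_{v'},x_{v''})$.

**Step 2. Tree:** Take a rooted tree with one leaf for each bar, all leaves at depth $8$, and at most $M=\lceil m^{1/4}\rceil$ children per node. The key of the root is the trigger. The key of every other node is a new pair of *auxiliary* vectors. A leaf *holds* its bar, and every other node holds the keys of its children.

At each node, call the key $(a_1,a_2)$ and the held pairs $(a_3,a_4),(a_5,a_6),\dots$. These vectors are its *pins*. For each pin $a_i$, give the node a new auxiliary vector $b_i$. The pins and these $b_i$ are its *marked* vectors.

**Step 3. Auxiliary Vectors:** Let $q=m/2048$ and fix $T\subset\mathbb F_q$ with $|T|=1024$. Identify the last $m/2$ coordinates with $T\times\mathbb F_q$. Choose the auxiliary vectors, all distinct, in the form

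$$\tfrac1{32}\textstyle\sum_{t\in T}e_{(t,\varphi(t))},\qquad \varphi\in\mathbb F_q[t],\ \ \deg\varphi\le2.$$

The support of each must be disjoint from the supports of the other marked vectors of the same or adjacent nodes.

**Step 4. Bases:** Index the coordinates by $t\in\mathbb F_m$. Assign to each node its own triple $(\alpha_1,\alpha_2,\alpha_3)\in\mathbb F_m^3$ and the orthonormal basis

$$\chi_\lambda(t)=m^{-1/2}(-1)^{\operatorname{Tr}(\alpha_1t^7+\alpha_2t^5+\alpha_3t^3+\lambda t)},\qquad\lambda\in\mathbb F_m.$$

Let the columns of $A$ be the $r$ marked vectors of the node, and let those of $H$ be $r$ of the $\chi_\lambda$. Put

$$Q=I-(A+H)(I+A^TH)^{-1}(A+H)^T. \tag{5}$$

Take the images under $Q$ of the other $\chi_\lambda$ as the remaining vectors $a_i,b_i$ of the node.

**Step 5.** Return the union $w^*$ of the bodies of all these bases. A point common to several bodies is listed once.

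---

The supports in Step 3 are those of DeVore [8], and (5) is a block Householder transformation [20]. The bars and the trigger are orthogonal pairs, since $g(0)=0$. Hence the marked vectors of each node are orthonormal. They span the same space as $f_1,\dots,f_r$. We call the indices $1,\dots,r$ *marked* and the other indices *ordinary*.

A body and its parent both contain points $\frac12(\pm a\pm b\pm a'\pm b')$, where $(a,a')$ is the key of the child. Each body uses its own vectors $b,b'$. We say that these points of the child are *linked* with those of the parent.

## 3 Analysis of the construction

This section shows first that the bodies do not overlap. We then prove that they transmit the relations of Lemma 1, and that they fall apart when the angle of the trigger changes.

**Theorem 1.** *Algorithm 1 is well defined and runs in polynomial time. The configuration $w^*$ is rational, with $m=O(\ell)$ and $\ell\le n=O(\ell^4)$, and $Z(w^*)=1/2$. The point $(w^*,1/2)$ is a KKT point of (1). Two points that lie in no common body have inner product at most $7/16$, unless they are linked. A linked point has at most four contacts outside its body.*

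*Proof:* There are at most $m^2\le M^8$ bars. So the tree exists, and it has $O(m^2)$ nodes and $O(m^2)$ auxiliary vectors. In Step 3, a new vector must avoid $O(M^2)$ coordinates, each of which excludes $q^2$ polynomials. Together with those already used, this excludes $O(m^{5/2})$ of the $q^3$ polynomials. A greedy choice thus succeeds when $C_0$ is large.

Distinct marked vectors have inner product at most $1/32$ in absolute value. Each has $\ell_1$-norm at most $32$, so its inner product with any $\chi_\lambda$ is at most $32/\sqrt m$ in absolute value.

Weil's bound [15, Theorem 5.38] states that $|\sum_t(-1)^{\operatorname{Tr}\psi(t)}|\le(\deg\psi-1)\sqrt m$ for a polynomial $\psi$ over $\mathbb F_m$ of odd degree. Hence vectors $\chi_\lambda$ of different nodes have inner product at most $6/\sqrt m$ in absolute value.

Since $r\le4M+4$, we have $\|A^TH\|\le1/2$. With $S=I+A^TH$, the identities $(A+H)^T(A+H)=S+S^T$ and $(A+H)^TH=S$ show that $Q$ is orthogonal and $QH=-A$. For every other $\chi_\lambda$,

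$$\|Q\chi_\lambda-\chi_\lambda\|\le4\|A^T\chi_\lambda\|\le128\sqrt{r/m}.$$

Thus each node has a rational orthonormal basis, computable in polynomial time. For large $C_0$, two vectors from different bases are either the same pin or have inner product at most $1/20$ in absolute value.

Consider two points that lie in no common body, and use (2). If one of them is a basis vector up to sign, their inner product is at most $1/10$. Otherwise each involves at most two pins. If they have at most one pin in common, their inner product is at most $\frac14+\frac{15}{80}=\frac7{16}$.

Only the root and the leaves contain skeleton vectors. They contain different pairs of them, and they are not adjacent. So two points with two common pins are linked. The six vectors involved are then orthonormal, and the inner product is $0$ or $\pm1/2$. A contact requires equal signs at both pins, which leaves at most four choices.

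Finally, the points $f_i-f_j$ with $i,j\in\{4,5,6\}$ of any body form a regular hexagon, in which each point is the sum of its two neighbors. Give the multiplier $1/6$ to its six contacts and zero to all other inequalities. The KKT equations then hold with suitable multipliers for the norm constraints. □

The *infinitesimal deformations* of a set of unit vectors with $Z=1/2$ are the solutions $(v_x)$ of

$$\langle x,v_x\rangle=0,\qquad \langle x,v_{x'}\rangle+\langle x',v_x\rangle\le0\quad\text{for all contacts } x,x'. \tag{6}$$

For $D_j$ with $j\ge4$, within its span, every solution has the form $v_x=\Phi x$ with $\Phi$ skew-symmetric [7, Corollary 3.4]. The next lemma shows that a body has only one further degree of freedom.

**Lemma 2.** *Every infinitesimal deformation of $B$ has the form $v_x=\Phi x+\tau v_x^0$. Here $\Phi$ is skew-symmetric, $v^0$ is the derivative of (3) at zero on the hexagon, and $v^0=0$ elsewhere.*

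*Proof:* Let $J=\{4,\dots,m\}$. For $i\le3$, the points with both indices in $J\cup\{i\}$ form a complete root system. The projection of $v$ on its span is therefore given by a skew-symmetric map. The three maps agree on the block $J\times J$, so they extend to a single one, which we subtract.

Now $v$ vanishes at the points with both indices in $J$. For $y=\pm f_j$ with $j\in J$, the vector $v_{y\pm f_i}$ lies in $F=\operatorname{span}\{f_1,f_2,f_3\}$ and is orthogonal to $f_i$.

Fix $y$ and distinct $i,l\le3$. For signs $\alpha,\beta$, the contact between $y+\alpha f_i$ and $y+\beta f_l$ gives

$$\beta\langle v_{y+\alpha f_i},f_l\rangle+\alpha\langle v_{y+\beta f_l},f_i\rangle\le0.$$

The four left-hand sides add up to zero, so all of them vanish. Hence $v_{y\pm f_i}=\pm\Omega_yf_i$ for a skew-symmetric map $\Omega_y$ of $F$.

Let $x=f_i-f_l$ be a point of the hexagon. Its contacts with $y+f_i$ and $y-f_l$ give

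$$\langle v_x,y\rangle+\langle v_x,f_i\rangle-\langle f_l,\Omega_yf_i\rangle\le0,\qquad \langle v_x,y\rangle-\langle v_x,f_l\rangle-\langle f_i,\Omega_yf_l\rangle\le0.$$

Their sum is $2\langle v_x,y\rangle\le0$. Since $y$ may have either sign, $\langle v_x,y\rangle=0$ and both inequalities are equalities. Thus $\Omega_y$ does not depend on $y$.

Subtract this map too. Then $v$ vanishes outside the hexagon, and $v_x=\tau_{il}v^0_x$ for $x=f_i-f_l$. The six contacts inside the hexagon read

$$\tau_{12}\ge\tau_{13}\ge\tau_{23}\ge\tau_{21}\ge\tau_{31}\ge\tau_{32}\ge\tau_{12},$$

so the $\tau_{il}$ are equal. □

We need a nonlinear version with polynomial constants.

**Lemma 3.** *Let $w_x$, $x\in B$, be unit vectors near $x$ whose pairwise inner products are at most $1/2+\varepsilon$, where $\varepsilon\ge0$. Put $\kappa=\langle w_{a_1},w_{a_2}\rangle$. Then, for all $x,x'\in B$ outside the hexagon,*

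$$|\langle w_x,w_{x'}\rangle-\langle x,x'\rangle|\lesssim\varepsilon+\kappa^2. \tag{7}$$

*Proof:* Let $D$ be the largest value of the left-hand side over all pairs in $B$. We may assume that $\varepsilon\le D$.

The points $f_i\pm f_{i+m/2}$ form an orthonormal basis. By the polar decomposition, after an orthogonal transformation of $w$, the vectors $w_x$ at these points differ from $x$ by at most $mD$. Comparing inner products with this basis shows that $v_x=w_x-x$ has norm $O(m^{3/2}D)$ for every $x$. Put $\omega=\varepsilon+m^3D^2$.

Given $x,x'$, choose eight indices that include $1,2,3,4$ and the indices of $x$ and $x'$. The points with these indices form a copy of the body in dimension eight. The projections of the $v_x$ on its span satisfy (6) up to errors $O(\omega)$.

Hoffman's bound [13] states that the distance to the solution set of a consistent linear system is at most a constant times the residual. Here the system is fixed, so the constant is absolute. By Lemma 2, the projections are within $O(\omega)$ of a deformation $\Phi x+\tau v^0_x$. By (4), $\tau=O(|\kappa|+\omega)$.

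The left-hand side of (7) is therefore $O(\omega)$ outside the hexagon and $O(|\kappa|+\omega)$ in general. So $D=O(|\kappa|+\varepsilon+m^3D^2)$. Since $m^3D$ is small, $D=O(|\kappa|+\varepsilon)$. Hence $\omega=O(\varepsilon+m^3\kappa^2)$. □

We turn to the collapse. A configuration has *clearance* $\gamma$ if each inner product of two distinct points is either exactly $1/2$ or at most $1/2-\gamma$. We always take $\gamma$ small. A point is *free* if it has no contact.

A *round* displaces some points, each by at most $s=\gamma/4$, so that they become free and the clearance is at least $c_1\gamma^2/m^2$. Here $c_1>0$ is an absolute constant. Pairs that are not in contact stay below $1/2-\gamma/2$, so only contacts have to be checked. Opening a body by $\tau=s$ is a round if its hexagon has no contact outside the body. The next lemma gives two other kinds of round. The first extends a move used in [7, Section 5].

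**Lemma 4.** *A set $X$ of points can be freed in one round in each of the following cases.*

*(i) (Lifting.) There are unit vectors $u_x$, $x\in X$, such that $u_x$ is orthogonal to $x$, to the points in contact with $x$, and to $u_{x'}$ for every $x'\in X$ in contact with $x$. Such vectors exist if each $x\in X$ has fewer than $(m-1)/2$ contacts.*

*(ii) (Twisting.) In one body, $\mathcal I$ is a set of indices and $\mathcal P$ is a set of disjoint pairs of indices outside $\mathcal I$. The set $X$ consists of all $\pm f_i\pm f_j$ with $i\in\mathcal I$ and $j\in\bigcup\mathcal P$. These points belong to the body and are undisplaced. They are in contact only with undisplaced points of that body, and with no point $\pm f_j\pm f_l$ for which $\{j,l\}\in\mathcal P$.*

*Proof:* For (i), replace $x$ by $\cos s\,x+\sin s\,u_x$. Each contact becomes $\frac12\cos s$ or $\frac12\cos^2s$. Under the bound on the number of contacts, the $u_x$ can be chosen one after another, since each must satisfy fewer than $m$ linear equations.

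For (ii), list the vectors $\pm f_i$, $i\in\mathcal I$, as $y_1,y_2,\dots$, and put $t=s/(4m)$. Let $R_k$ rotate each of the planes $\operatorname{span}\{f_j,f_l\}$, $\{j,l\}\in\mathcal P$, by the angle $2kt\le s$. For $e=\pm f_j$ with $j\in\bigcup\mathcal P$, replace $y_k+e$ by the unit vector

$$\sqrt{1-t^2}\;y_k+\sqrt{1+t^2}\;R_ke.$$

A contact through the summand $y_k$ becomes $\frac12(1-t^2)$ if the other point also moves, and $\frac12\sqrt{1-t^2}$ otherwise.

In a contact through $e$, the second summand of the other point lies outside the plane of $e$. The two copies of $e$ are rotated by angles that differ by at least $2t$. The contact therefore becomes at most $\frac12(1+t^2)\cos2t$.

In all cases the decrease is at least $t^2/4$. □

**Lemma 5.** *Let $w$ be near $w^*$ and have clearance $\gamma$. Suppose that every body appears in $w$ as an isometric copy, except that the body at the root is opened by some $\tau\ne0$. Then there is a configuration $w'$ with $\|w'-w\|\lesssim\gamma$ and $Z(w')\le1/2-(\gamma/L)^c$, for an absolute constant $c$.*

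*Proof:* All contacts of $w$ are contacts of $w^*$, and rounds create none. In this proof the negative of a pin also counts as a pin.

We treat the tree by increasing depth and free all points other than pins. Bodies of equal depth are treated simultaneously, since the points displaced in two of them are never in contact. When a body is reached, none of its points has been displaced by a round, and all points of its parent other than pins are free. We then apply the following rounds.

1. Open the body, unless it is the root, which is already open. This is allowed, because the hexagon has no contact left outside the body. Afterwards the hexagon has no contact inside the body.

2. Twist, with $\mathcal I$ the set of ordinary indices and $\mathcal P=\{\{1,2\}\}$. By Theorem 1, a point with an ordinary index has contacts only in its own body. The points $\pm f_1\pm f_2$ are absent or belong to the hexagon.

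3. Lift the points $\pm f_{2i-1}\pm f_{2i}$ with ordinary indices in the direction $\sqrt2f_1$. No two of them are in contact. By the preceding round, all their remaining contacts are orthogonal to $f_1$.

4. Divide the ordinary pairs $\{2i-1,2i\}$ into ten groups of nearly equal size. For each group in turn, twist with $\mathcal P$ equal to that group. Let $\mathcal I$ consist of $3,\dots,r$ and the indices of the earlier groups. The preceding item allows these ten rounds.

5. Each remaining point has both indices in one group or both indices marked. In the first case it has at most $2m/5$ contacts. In the second case, if it is not a pin, it has at most $4r+4$ contacts. Lift all these points other than pins.

The only pins displaced are $\pm a_1$ in the first round, and they belong only to the body and its parent. So the induction continues.

After at most $14\cdot9=126$ rounds, all points other than pins are free. No two pins are in contact, so no contact remains. Each round squares the quantity $c_1\gamma/m^2$. The final clearance is therefore at least $(c_1\gamma/m^2)^{2^{126}}$, which gives the result. □

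We can now prove the main result.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $w^*$ be computed by Algorithm 1 from a program for $g$. There is an $L^c$-Lipschitz map $\xi$ into $\mathbb R^\nu$, defined on the configurations with $\|w-w^*\|\le L^{-c}$, such that $\xi(w^*)=0$ and:*

*(a) For every such $w$,*

$$Z(w)-\tfrac12\ \ge\ L^{-c}\,g(\xi(w))_+\;-\;L^{c}\,\big(g(\xi(w))_-\big)^2.$$

*(b) If $\|\zeta\|\le L^{-2c}$ and $g(\zeta)\ge0$, there is a configuration $w$ with*

$$\xi(w)=\zeta,\qquad\|w-w^*\|\le L^c\|\zeta\|,\qquad Z(w)-\tfrac12\le L^cg(\zeta).$$

*(c) If $\|\zeta\|\le L^{-2c}$ and $g(\zeta)<0$, there is a configuration $w$ with*

$$\|w-w^*\|\le L^c\big(\|\zeta\|+|g(\zeta)|^{1/2}\big),\qquad Z(w)-\tfrac12\le-\big(|g(\zeta)|/L\big)^c.$$

*In particular, $w^*$ is a local minimizer of $Z$ if and only if the origin is a local minimizer of $g$.*

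*Proof:* Let $w$ be near $w^*$. Write $w_i$ and $w_v$ for the points that correspond to $e_i$ ($i\ge4$) and $x_v$. Let $\Pi$ be the orthogonal projector on the three-dimensional complement of the span of the $w_i$. Orthonormalize $\Pi e_1,\Pi e_2,\Pi e_3$, and let $\tilde p_v$ be the coordinate vector of $32\,\Pi w_v$ in that basis. Lemma 1(ii) assigns a pair $(\zeta,\sigma)$ to this family. We define $\xi(w)=\zeta$. This map has Lipschitz constant $\lesssim1$.

*Part (a).* Put $\varepsilon=(Z(w)-1/2)_+$. Let $\kappa$ be the inner product in $w$ of the trigger, and let $\Delta$ be the largest absolute inner product of a bar. Held pairs lie outside the hexagon. Applying Lemma 3 along the nine levels of the tree gives

$$\Delta\lesssim\varepsilon+\kappa^2. \tag{8}$$

Let $G$ be the Gram matrix of the $w_i$, and let $\beta_v=(\langle w_v,w_i\rangle)_{i\ge4}$. For $u\ne v$,

$$\langle w_u,w_v\rangle=\langle\tilde p_u,\tilde p_v\rangle/1024+\beta_u^TG^{-1}\beta_v.$$

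We have $\|G^{-1}-I\|\lesssim\Delta$. Also, $|\beta_u^T\beta_v|\lesssim\Delta$, because each $i$ lies outside $S_u$ or outside $S_v$. So the last term is $\lesssim\Delta$ in absolute value. Writing $g=g(\xi(w))$, Lemma 1(ii) and (8) give

$$g_+\lesssim\varepsilon+\kappa^2,\qquad|\kappa|\lesssim|g|+\varepsilon+\kappa^2.$$

Near $w^*$, both $\kappa$ and $g$ are small enough for their squares to be absorbed. We obtain first $|\kappa|\lesssim|g|+\varepsilon$, and then $g_+\lesssim\varepsilon$. This proves (a) when $g>0$.

If $Z(w)<1/2$, then $\varepsilon=0$ and $g\le0$. Apply (7) to a contact of the root body outside its hexagon. It gives $1/2-Z(w)\lesssim\kappa^2\lesssim g^2$, which completes (a).

*Part (b).* Move each $\pm x_v$ to $\pm x_v(\zeta,0)$ and leave the $\pm e_i$ in place. The trigger and one bar acquire inner products $O(g(\zeta))$. All other bars stay orthogonal.

In the root and in each leaf, orthonormalize the moved skeleton pair. The original and the new pair are both orthogonal to the auxiliary vectors of that node. So there is an orthogonal map, at distance $\lesssim\|\zeta\|$ from $I$, that carries the first pair to the second and fixes these auxiliary vectors. Apply it to the points of the body that are not skeleton points or their negatives.

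Each body is now within $O(g(\zeta))$ of an isometric copy. Linked points have not moved, and the other inner products between bodies remain below $1/2$ by Theorem 1. Thus $Z(w)\le1/2+O(g(\zeta))$. Moreover, $\xi(w)=\zeta$ by Lemma 1(ii).

*Part (c).* Put $\sigma=|g(\zeta)|^{1/2}$ and move each $\pm x_v$ to $\pm x_v(\zeta,\sigma)$. All bars stay exactly orthogonal, so the leaves follow isometrically, as in (b). The inner product $\kappa$ of the trigger lies between two positive absolute multiples of $g(\zeta)$.

Open the root body by the small angle $\tau$ with $\sin\tau=\sqrt2\,\kappa$. By (4), the pair $(h_{12}(\tau),a_2)$ is isometric to the moved trigger. Both pairs are orthogonal to the marked vectors $a_i,b_i$ of the root with $i\ge3$. Carry the opened body along by an orthogonal map close to $I$ that matches the two pairs and fixes these vectors.

Again no linked point has moved. The resulting configuration is at distance $\lesssim\|\zeta\|+\sigma$ from $w^*$, and its clearance is a positive absolute multiple of $g(\zeta)^2$. Lemma 5 gives (c).

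The last assertion follows from (a) and (c). □

## 4 Consequences

We now apply Theorem 2 to particular polynomials.

### 4.1 Recognizing local minimizers

The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to deciding universal sentences over the reals. It contains co-NP. Its complements form the class $\exists\mathbb R$.

**Theorem 3.** *Given $n$, $m$ and a rational configuration $w^*$, deciding whether $w^*$ is a local minimizer of $Z$ is $\forall\mathbb R$-complete. It remains so when $Z(w^*)=1/2$ and $(w^*,1/2)$ is a KKT point of (1).*

*Proof:* It is $\exists\mathbb R$-complete to decide whether equations of the forms $y_i=1$, $y_i+y_j=y_l$ and $y_iy_j=1$ have a solution with all variables in $[1/2,2]$; see [2]. Introduce variables $y_0$ and $s_i$, and replace these equations and bounds by the quadratic forms

$$y_0(y_i-y_0),\qquad y_0(y_i+y_j-y_l),\qquad y_iy_j-y_0^2,\qquad(2y_i-y_0)(2y_0-y_i)-s_i^2.$$

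Call these forms $q_1,q_2,\dots$. A common zero with $y_0=0$ is trivial. A common zero with $y_0\neq0$ exists exactly when the original system is solvable. Put

$$g=\sum_jq_j^2-y_0^6. \tag{9}$$

If the system is solvable, $g$ is negative along a ray. Otherwise $\sum_j q_j^2$ is a positive definite quartic form, and the origin is a local minimizer of $g$. Theorems 1 and 2 give hardness.

Membership follows by a standard argument (compare [6]). Let $\rho_*$ be the infimum of $\|w-w^*\|^2$ over the configurations with $Z(w)<Z(w^*)$. By quantifier elimination [4, Theorem 14.16], a finite $\rho_*$ is a root of a nonzero integer polynomial whose coefficients have at most exponentially many bits. So either $\rho_*=0$ or $\rho_*>2^{-2^N}$, where $N$ is a fixed polynomial in the input size.

This threshold can be defined by $N$ squarings. Hence $\rho_*=0$ is expressed by an existential sentence of polynomial size. □

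The difficulty does not come only from exact arithmetic.

**Theorem 4.** *There are absolute constants $a,b>0$ such that, for rational KKT points with $Z(w^*)=1/2$ and with $m$ part of the input, it is NP-hard to distinguish the following cases:*

*(i) $Z(w)\le1/2-n^{-b}$ for some configuration $w$ with $\|w-w^*\|\le n^{-2a}$;*

*(ii) $Z(w)\ge1/2$ for every configuration $w$ with $\|w-w^*\|\le n^{-a}$.*

*Proof:* We reduce from one-in-three satisfiability without negations [12]. Use (9) with a form $y_i^2-y_0^2$ for each variable and a form $y_0(y_i+y_j+y_l+y_0)$ for each clause. Adding the squares along a balanced tree gives a program of logarithmic depth. So $L$ is bounded by a fixed power of $n$.

Suppose that $\|y\|_\infty=1$ and that all the forms are at most $1/10$ in absolute value. Then $y_0^2\ge0.9$, and each $|y_i|$ is within $0.11$ of $|y_0|$. Let $\epsilon_i$ be the sign of $y_iy_0$. For each clause, $|y_0|\,|\epsilon_i+\epsilon_j+\epsilon_l+1|\le0.44$. Hence exactly one of its three signs is positive, and the instance is satisfiable.

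For an unsatisfiable instance we therefore have $\sum_jq_j^2\ge\|y\|_\infty^4/100$. So $g\ge0$ when $\|y\|_\infty\le1/10$. Theorem 2(a) gives (ii) for a large enough $a$.

For a satisfiable instance there is a vector $\epsilon$ of signs with $g(\rho\epsilon)=-\rho^6$ for all $\rho$. Take $\rho$ to be a sufficiently high fixed power of $1/n$. Theorem 2(c) gives (i). □

### 4.2 Optimality conditions of high order

As in [3], call $w^*$ *critical of order $p$* if $Z(w)\ge Z(w^*)-o(\|w-w^*\|^p)$. In this subsection and the next, the constants $C$ may depend on the instance.

**Theorem 5.** *For every $j\ge1$ there is a rational configuration with $n=O(j^4)$ that is critical of order $2^{j+1}-1$ and is not a local minimizer. Moreover, there is an absolute constant $p$ such that deciding criticality of order $p$ is $\forall\mathbb R$-hard when $m$ is part of the input.*

*Proof:* The polynomial $g(\zeta)=-\zeta^{2^j}$ has a program of length $O(j)$. By Theorem 2, $w^*$ is not a local minimizer, and $Z(w)\ge1/2-C\|w-w^*\|^{2^{j+1}}$ in a neighborhood of $w^*$.

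For the second assertion, use the reduction in Theorem 3. If the system is unsolvable, $w^*$ is a local minimizer. If it is solvable, Theorem 2(c) gives, for all small $\rho>0$, a configuration within $C\rho$ of $w^*$ with $Z\le1/2-\rho^{6c}/C$. So we may take $p=\lceil6c\rceil$. □

### 4.3 Local convergence of Inexact Restoration

The restoration used for (1) in [11] normalizes the points and resets $z$ to $Z(w)$. The restored iterates thus satisfy

$$w_i^{k+1}=\frac{w_i^k+t_kd_i^k}{\|w_i^k+t_kd_i^k\|},\qquad 0<t_k\le1. \tag{10}$$

We consider tangent directions $(d,d_z)$ at $w=w^k$ such that, for all $i\ne j$,

$$\langle w_i,d_i\rangle=0,\qquad\langle w_i,w_j\rangle+\langle d_i,w_j\rangle+\langle w_i,d_j\rangle\le Z(w)+d_z,\qquad d_z\le-\mu\|d\|^2. \tag{11}$$

The first two conditions are the linearized constraints. The third, with a fixed $\mu>0$, is the sufficient descent condition recommended in [11, (26)]. We also assume that

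$$Z(w^k)\le Z(w^0)\quad\text{for all }k. \tag{12}$$

The algorithm of [11] satisfies (12) whenever it starts at $(w^0,Z(w^0))$ with zero infeasibility measure and its penalty parameter $\theta$ stays constant. Indeed, in the notation of that paper, its Step 2 and Lemma 2 give

$$\theta Z(w^k)\le\phi(y_k,\theta)\le\phi(x_k,\theta)\le\mathcal T_k\le\mathcal T_0=\theta Z(w^0).$$

This holds for every admissible sequence of non-monotone parameters. By the proof of [11, Theorem 1], $\theta$ stays constant if its initial value is small enough.

**Theorem 6.** *Let $j\ge2$ and $N=2^j$. There is an instance of (1) with $n=O(j^4)$ and a local minimizer $w^*$ with the following property. For every $\mu>0$ there is a constant $C$ such that, for all small $\rho>0$, one can choose $w^0$ with $\|w^0-w^*\|\le C\rho$ so that every sequence satisfying (10)–(12) has*

$$\operatorname{dist}\big(w^k,\{w: Z(w)\le Z(w^*)\}\big)\ge\rho/C\qquad\text{for all } k\le\rho^{1-N/2}/C.$$

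*Proof:* Take $g(\zeta)=\zeta^N$. By Theorem 2(a), $Z\ge1/2$ on a ball $\mathcal N$ around $w^*$, and equality implies $\xi=0$. By Theorem 2(b), there is $w^0$ with $\xi(w^0)=\rho$, $\|w^0-w^*\|\le C\rho$ and $Z(w^0)\le1/2+C\rho^N$. Since $\xi$ is Lipschitz, $w^0$ is at distance at least $\rho/C$ from the set $\{Z\le1/2\}$.

Suppose that $w=w^k$ lies in the ball with half the radius of $\mathcal N$. Applying (11) to a pair that attains $Z(w)$ gives $d_z\ge-2\|d\|$, and so $\|d\|\le2/\mu$.

Let $w(t)$ be the point given by (10) with step $t$. Then $\|w(t)-w\|\le t\|d\|$. Fix $\bar t\le\min\{1,\mu/2\}$, positive and independent of $k$ and $\rho$, such that $w(\bar t)\in\mathcal N$. Normalization divides inner products by numbers at least one, so (11) gives

$$\tfrac12\le Z(w(\bar t))\le\max\big\{0,\ Z(w)-\bar t\mu\|d\|^2+\bar t^{\,2}\|d\|^2\big\}.$$

Together with (12), this yields

$$\|d\|^2\le\frac{2\,(Z(w^0)-1/2)}{\mu\bar t}\le C\rho^N.$$

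Each iteration thus moves the configuration by at most $C\rho^{N/2}$. By induction, for a larger constant $C$ and all $k\le\rho^{1-N/2}/C$, the iterates stay in the smaller ball and lose at most half of their initial distance from $\{Z\le1/2\}$. □

## 5 Conclusion

We have shown that the hard-spheres problem reproduces the local minimization of every integer polynomial at a KKT point that is computable in polynomial time. Unless P = NP, no polynomial-time test can be added to the stopping criterion of an Inexact Restoration method to recognize local minimizers of (1) in all dimensions. Under the assumptions of Section 4.3, non-monotonicity does not give a uniform local rate either. Any such guarantee needs hypotheses that the geometry of (1) does not supply.

The exponent $c$ in Theorem 2 is absolute but very large, and we have not tried to reduce it. Our construction also needs a growing dimension. It leaves open the complexity of recognizing local minimizers in a fixed dimension, in particular for $m=3$.

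## References

[1] ABEL, Z., DEMAINE, E.D., DEMAINE, M.L., EISENSTAT, S., LYNCH, J., SCHARDL, T.B.: Who needs crossings? Hardness of plane graph rigidity. In: 32nd International Symposium on Computational Geometry (2016)

[2] ABRAHAMSEN, M., ADAMASZEK, A., MILTZOW, T.: The art gallery problem is ∃R-complete. Journal of the ACM **69**(1) (2022)

[3] ANANDKUMAR, A., GE, R.: Efficient approaches for escaping higher order saddle points in non-convex optimization. In: 29th Conference on Learning Theory (2016)

[4] BASU, S., POLLACK, R., ROY, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

[5] BIRGIN, E.G., MARTÍNEZ, J.M.: Local convergence of an inexact-restoration method and numerical experiments. Journal of Optimization Theory and Applications **127**, 229–247 (2005)

[6] BÜRGISSER, P., CUCKER, F.: Exotic quantifiers, complexity classes, and complete problems. Foundations of Computational Mathematics **9**, 135–170 (2009)

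[7] COHN, H., JIAO, Y., KUMAR, A., TORQUATO, S.: Rigidity of spherical codes. Geometry & Topology **15**, 2235–2273 (2011)

[8] DEVORE, R.A.: Deterministic constructions of compressed sensing matrices. Journal of Complexity **23**, 918–925 (2007)

[9] DONEV, A., TORQUATO, S., STILLINGER, F.H., CONNELLY, R.: A linear programming algorithm to test for jamming in hard-sphere packings. Journal of Computational Physics **197**, 139–166 (2004)

[10] FISCHER, A., FRIEDLANDER, A.: A new line search inexact restoration approach for nonlinear programming. Computational Optimization and Applications **46**, 333–346 (2010)

[11] FRANCISCO, J.B., GONÇALVES, D.S., BAZÁN, F.S.V., PAREDES, L.L.T.: Non-monotone Inexact Restoration Method for nonlinear programming. Preprint, October 15 (2018)

[12] GAREY, M.R., JOHNSON, D.S.: Computers and Intractability. Freeman, San Francisco (1979)

[13] HOFFMAN, A.J.: On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards **49**, 263–265 (1952)

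[14] KAPOVICH, M., MILLSON, J.J.: Universality theorems for configuration spaces of planar linkages. Topology **41**, 1051–1107 (2002)

[15] LIDL, R., NIEDERREITER, H.: Finite Fields, 2nd edn. Cambridge University Press, Cambridge (1997)

[16] MARTÍNEZ, J.M., PILOTTA, E.A.: Inexact restoration algorithms for constrained optimization. Journal of Optimization Theory and Applications **104**, 135–163 (2000)

[17] MNËV, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. Lecture Notes in Mathematics **1346**, 527–543 (1988)

[18] MURTY, K.G., KABADI, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Mathematical Programming **39**, 117–129 (1987)

[19] SCHAEFER, M.: Realizability of graphs and linkages. In: Thirty Essays on Geometric Graph Theory, 461–482. Springer, New York (2013)

[20] SUN, X., BISCHOF, C.: A basis-kernel representation of orthogonal matrices. SIAM Journal on Matrix Analysis and Applications **16**, 1184–1196 (1995)

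[21] ZHANG, H., HAGER, W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM Journal on Optimization **14**(4), 1043–1056 (2004)

[22] Rigidity and Infinitesimal Rigidity of Spherical Codes. Preprint, arXiv:2612.21204 (2026)
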